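# Local Failure of Powell's Line Search SQP Algorithm, and the Penalty Margins That Prevent It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Powell's 1978 SQP algorithm, with its damped BFGS update, its $l_1$ line search and its penalty weights, is not locally convergent. On a problem in two variables, with $B_0=I$, it converges to a nonstationary point from more than 43 percent of every small disc around a regular solution. Here "regular" means Lipschitz second derivatives, independent active gradients and the strong second order sufficient condition.

We then raise the weights by a margin $\rho V^\nu$, where $V$ is the constraint violation and $\rho,\nu\ge0$. The algorithm is locally convergent at all regular solutions if and only if $\rho>0$ and $\nu<1$. In that case it converges R-linearly for every positive definite $B_0$, in a ball whose radius is inverse polynomial in $\|B_0\|$ and $\|B_0^{-1}\|$. With a second order correction the convergence is R-superlinear. Convexity, strict complementarity and bounds on the generated matrices are not assumed.

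**Key words.** constrained optimization, damped BFGS update, exact penalty function, local convergence, successive quadratic programming

**AMS subject classifications.** 65K05, 90C53, 90C55

## 1. Introduction

This paper asks whether the standard line search method of successive quadratic programming (SQP), with the matrices it actually generates, converges when it is started near a solution of

$$\min f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I).\tag{1.1}$$

At an iterate $x_k\in R^n$, the method obtains a direction $d_k$ and a multiplier $\lambda_k$ from

$$\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad (c_k+A_k^Td)_{\mathcal E}=0,\quad (c_k+A_k^Td)_{\mathcal I}\le0,\tag{1.2}$$

where $g_k=\nabla f(x_k)$, $c_k=c(x_k)$ and $A_k=\nabla c(x_k)$. The positive definite matrix $B_k$ stands in for the Hessian of the Lagrangian $L(x,\lambda)=f(x)+\lambda^Tc(x)$. That Hessian may be indefinite at the solution, so Powell [11] damped the BFGS update. He combined it with an $l_1$ line search whose weights follow the multipliers. His formulas remain in wide use, for example in SLSQP [9].

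The existing theory does not cover this combination. Han's local analysis [7] needs a positive definite Hessian, and his global analysis [8] needs bounds on $B_k$ and $B_k^{-1}$. Powell [12] proved R-superlinear convergence under hypotheses that include unit steps and convergence of the iterates. Tapia [15] and Byrd, Tapia and Zhang [4] analyzed different updates, based on the augmented Lagrangian; see also the survey [1]. On the negative side, Chamberlain [5] showed that Powell's algorithm can cycle away from a solution, and Powell [13] observed that damping can produce very ill-conditioned matrices. To our knowledge, local convergence of the line search algorithm has been neither proved nor disproved.

More is known for reduced Hessian methods. Byrd and Nocedal [3] and Xie and Byrd [16] proved R-linear convergence without bounds on the matrices. Xie and Byrd point to two difficulties that remain: Powell's damping, and the lack of an analysis for the non-monotone weight $\|\lambda_k\|+\rho$, which performs best in their experiments. Their Lemma 4.8 is our starting point. It shows that, because of the margin $\rho$, the line search accepts the unit step whenever the component normal to the constraints is a substantial part of that step.

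We find that this margin decides whether the damped method converges locally. Powell's weights have no margin. Steps of negative curvature can then be shortened at every iteration, and the matrices grow fast enough to stop the iterates at a nonstationary point. With a margin, such steps occur only after a superlinear drop in the error, and we prove that this drop outweighs the growth of the matrices.

Section 2 describes the algorithm and states the main theorem. Section 3 gives the counterexample. Section 4 proves local and R-linear convergence, and R-superlinear convergence with a second order correction.

Throughout, $\|\cdot\|$ is the $l_2$ norm, $\|z\|_B^2=z^TBz$, $\preceq$ is the semidefinite order, $\ln^+w=\ln\max\{1,w\}$, and

$$\delta_k=\|d_k\|_{B_k},\qquad \ell_k=c_k+A_k^Td_k,\qquad \kappa_k=\max\{2,\|B_k\|,\|B_k^{-1}\|\}.$$

## 2. The Algorithm and the Penalty Margin

Let $\tau\in(0,1)$. For a positive definite $B$ and vectors $s\ne0$ and $y$, put

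$$w=\frac{s^Ty}{s^TBs},\qquad \hat w=\max\{w,\tau\},\qquad \theta=\frac{1-\tau}{1-\min\{w,\tau\}},\qquad \bar y=\theta y+(1-\theta)Bs.$$

The damped BFGS update is

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{\bar y\bar y^T}{s^T\bar y}.\tag{2.1}$$

It is positive definite and maps $s$ to $\bar y$. Moreover $s^T\bar y=\hat w\,s^TBs$ and $\det U(B,s,y)=\hat w\det B$.

Let $V_i=|c_i|$ for $i\in\mathcal E$, let $V_i=\max\{0,c_i\}$ for $i\in\mathcal I$, and let $V=\sum_iV_i$. The merit function at iteration $k$ is $\phi_k=f+\sum_i\mu_k^iV_i$. The solution of (1.2) satisfies

$$B_kd_k+\nabla_xL(x_k,\lambda_k)=0,\qquad \lambda_k^T\ell_k=0,\qquad (\lambda_k)_{\mathcal I}\ge0.\tag{2.2}$$

Hence the decrease predicted by linearization is

$$\Delta_k=\sum_i\mu_k^iV_i(x_k)-g_k^Td_k=\delta_k^2+\sum_i\bigl(\mu_k^iV_i(x_k)-\lambda_k^ic_i(x_k)\bigr).\tag{2.3}$$

**Penalty margin.** For constants $\rho,\nu\ge0$, let $\rho_k=\rho V(x_k)^\nu$, with $\rho_k=\rho$ if $\nu=0$. Starting from $\mu_{-1}=0$, we consider the rules

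$$\mu_k^i=\max\Bigl\{|\lambda_k^i|+\rho_k,\ \tfrac12\bigl(\mu_{k-1}^i+|\lambda_k^i|+\rho_k\bigr)\Bigr\},\tag{2.4}$$

$$\mu_k^i=\|\lambda_k\|_\infty+\rho_k.\tag{2.5}$$

Powell's rule is (2.4) with $\rho=0$. The non-monotone rule of [16] has the form (2.5) with $\nu=0$. Both (2.4) and (2.5), as well as the usual monotone rule, satisfy

$$|\lambda_k^i|+\rho_k\le\mu_k^i\le\max\{\|\mu_{k-1}\|_\infty,\ \|\lambda_k\|_\infty+2\rho_k\}.\tag{2.6}$$

**Algorithm 2.1.** Let $\tau=0.2$ and $\eta=0.1$. Choose $x_0$ and a positive definite $B_0$. For $k=0,1,\dots$:

1. Solve (1.2), and stop if $d_k=0$.
2. Choose the weights $\mu_k$.
3. Set $\alpha=1$. While $\phi_k(x_k+\alpha d_k)>\phi_k(x_k)-\eta\alpha\Delta_k$, replace $\alpha$ by
$$\max\Bigl\{0.1\alpha,\ \frac{\alpha^2\Delta_k}{2[\phi_k(x_k+\alpha d_k)-\phi_k(x_k)+\alpha\Delta_k]}\Bigr\}.$$
4. Set $\alpha_k=\alpha$, $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.
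5. Set $y_k=\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)$ and $B_{k+1}=U(B_k,s_k,y_k)$. □

Each reduction in step 3 multiplies $\alpha$ by a factor in $[0.1,5/9]$. We write $w_k,\hat w_k,\theta_k$ for the scalars of the $k$th update.

The algorithm *with second order correction*, a device due to Mayne and Polak [10] among others, makes one more trial if $\alpha=1$ is rejected. Let $\tilde d_k$, if it exists, be the shortest vector for which $c_i(x_k+d_k)+\nabla c_i(x_k)^T\tilde d_k$ is zero when $\ell_k^i=0$ and nonpositive otherwise. If $\phi_k(x_k+d_k+\tilde d_k)\le\phi_k(x_k)-\eta\Delta_k$, then $\alpha_k=1$ and $s_k=d_k+\tilde d_k$. Otherwise step 3 continues.

We call $x^*$ a *regular solution* if it satisfies the following assumption.

**Assumption 2.1.** *The point $x^*$ is a Kuhn–Tucker point with multiplier $\lambda^*$, and:*

1. *$f$ and $c$ have Lipschitz second derivatives near $x^*$.*
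2. *The gradients of the constraints active at $x^*$ are linearly independent.*
3. *With $\mathcal P=\mathcal E\cup\{i\in\mathcal I:\lambda_i^*>0\}$, the matrix $\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on $T=\{h:\nabla c_i(x^*)^Th=0,\ i\in\mathcal P\}$.*

The algorithm is *locally convergent* at $x^*$ if, for each positive definite $B_0$, every run started sufficiently near $x^*$ is well defined and converges to $x^*$ or stops there.

**Theorem 2.2.** *Algorithm 2.1, with the weights (2.4) or (2.5), is locally convergent at every regular solution of every problem (1.1) if and only if $\rho>0$ and $\nu<1$.*

Necessity follows from Theorem 3.2, and sufficiency from Theorem 4.6.

## 3. Convergence to Nonstationary Points

In this section $\rho=0$ or $\nu\ge1$, and no second order correction is used. Let $x=(u,z)$ and $M=100+10\rho$, and consider

$$\min\ \tfrac1{10}u^2-z+(M-20)z^2\quad\text{s.t.}\quad z-Mz^2=0.\tag{3.1}$$

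Here

$$\nabla^2_{xx}L(x,\lambda)=\operatorname{diag}\bigl(\tfrac15,\ -40-2M(\lambda-1)\bigr).\tag{3.2}$$

The origin is a regular solution with $\lambda^*=1$. No point with $u\ne0$ is a Kuhn–Tucker point.

By symmetry it suffices to take $u_0>0$. The following notation is used in this section only. Put $q_k=u_k/5$ and $v_k=c_k/(1-2Mz_k)$. The linearized constraint allows us to write $d_k=-(\xi_kq_k,\ v_k)$. Let

$$R_k=(B_k)_{11},\qquad X_k=\frac{q_k^2}{R_kv_k^2},\qquad Y_k=\frac{\det B_k}{R_k},\qquad p_k=\frac{\xi_kq_k}{v_k}.$$

By (2.2), the first component of $B_kd_k$ is $-q_k$. Completing the square gives

$$\delta_k^2=(X_k+Y_k)v_k^2.\tag{3.3}$$

Multiplying the first equation of (2.2) by $d_k$ gives

$$(\lambda_k-1)(1-2Mz_k)=\Gamma_k:=40z_k+(X_k+Y_k)v_k-p_kq_k.\tag{3.4}$$

We first describe a run of short, heavily damped steps.

**Lemma 3.1.** *Let $\epsilon>0$ be sufficiently small, $B_0=I$ and $0<u_0\le5z_0\le\epsilon$. Suppose $\alpha_j=0.1$ and $\theta_j\le0.05$ for all $j<k$. Then, for $j\le k$,*

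$$0<q_j\le\epsilon,\quad 0<\xi_j\le2,\quad R_j\ge1,\quad X_j\le1,\quad Y_j\le1,\quad p_j\le2,\quad \lambda_j=1+O(\epsilon),$$

*uniformly in $k$. For $j<k$, we have $0.89\le v_{j+1}/v_j\le0.91$ and $\lambda_j-\lambda_{j+1}\le7v_j$.*

*Proof.* We have $z_{j+1}=z_j-0.1v_j$ and $v_j=z_j(1+O(\epsilon))$. Hence $z_j$ decreases, $0<c_j\le z_j\le v_j$, and $v_{j+1}/v_j$ lies in the stated interval. Initially $\xi_0=R_0=Y_0=1$ and $X_0,p_0\le1$.

Suppose the first five bounds hold at some $j<k$. Then

$$q_{j+1}=(1-\xi_j/50)\,q_j,\qquad \chi:=\frac{v_{j+1}q_j}{v_jq_{j+1}}\in[0.89,\ 0.95].\tag{3.5}$$

The first component of $B_{j+1}d_j$ is $-\pi q_j$, where $\pi=1-\theta_j(1-\xi_j/5)\in[0.95,1]$. The update is damped, so $\hat w_j=1/5$. From (2.1) and (3.3),

$$m:=\frac{R_{j+1}}{R_j}=1+(5\pi^2-1)\frac{X_j}{X_j+Y_j}\ge1+3.5\,\frac{X_j}{X_j+Y_j}.\tag{3.6}$$

Consequently

$$X_{j+1}=\frac{X_j}{\chi^2m},\qquad Y_{j+1}=\frac{Y_j}{5m},\qquad \frac{X_{j+1}}{Y_{j+1}}\ge5\,\frac{X_j}{Y_j}.\tag{3.7}$$

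If $X_j\ge Y_j/10$, then $\chi^2m\ge0.89^2(1+3.5/11)>1$. Otherwise $X_{j+1}\le0.1/0.89^2$. In both cases $X_{j+1}\le1$.

The vector $d_{j+1}-(v_{j+1}/v_j)d_j$ has second component zero. Multiplying it by the first row of $B_{j+1}$ gives

$$\xi_{j+1}=\chi\xi_j+\frac{1-\chi\pi}{R_{j+1}}.\tag{3.8}$$

Thus $0<\xi_{j+1}\le1+1.05\chi<2$, and the first five bounds follow by induction.

Equation (3.8) can also be written

$$p_{j+1}-p_j=(1-\chi\pi)\sqrt{X_{j+1}/R_{j+1}},\qquad 0<1-\chi\pi<0.16.\tag{3.9}$$

By (3.7), the indices with $X_j<Y_j$ form an initial segment. They contribute at most $1/(1-5^{-1/2})<2$ to $\sum_j\sqrt{X_j/R_j}$, since $X_j/R_j\le X_j/Y_j$. At the other indices $m\ge2.75$, so these contribute at most $1/(1-2.75^{-1/2})<3$. Therefore $p_j\le1+0.16\cdot5<2$, and (3.4) gives $\lambda_j=1+O(\epsilon)$.

Finally, because $q_j$ decreases,

$$p_{j+1}q_{j+1}-p_jq_j\le(p_{j+1}-p_j)q_{j+1}\le0.16X_{j+1}v_{j+1}.$$

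It follows that $\Gamma_j-\Gamma_{j+1}\le(4+2+0.16)v_j$. Since $\Gamma_{j+1}=O(\epsilon)$ and $z_j-z_{j+1}=0.1v_j$, (3.4) yields $\lambda_j-\lambda_{j+1}\le(6.16+O(\epsilon))v_j\le7v_j$. □

Next we show that such a run never ends.

**Theorem 3.2.** *Let $\rho=0$ or $\nu\ge1$. Apply Algorithm 2.1 to (3.1), with $B_0=I$ and the weights (2.4) or (2.5). There is $\epsilon>0$ such that, whenever*

$$0<|u_0|\le5z_0\le\epsilon,$$

*every step length is $0.1$ and $x_k\to(\bar u,0)$ with $\bar u\ne0$. The multipliers and the weights converge, but the limit of the iterates is not a Kuhn–Tucker point.*

*Proof.* We prove by induction that

$$0\le\mu_k-\lambda_k\le(9+2\rho)v_k,\qquad \alpha_k=0.1,\qquad \theta_k\le0.05.\tag{3.10}$$

Assume this for all earlier indices, so that Lemma 3.1 applies. Then $\lambda_k>0$ and $\rho_k\le\rho v_k$. The first claim is clear if $\mu_k=\lambda_k+\rho_k$, which includes the case $k=0$. Otherwise,

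$$\mu_k-\lambda_k=\tfrac12(\mu_{k-1}-\lambda_k+\rho_k)\le\Bigl(\frac{16+2\rho}{2\cdot0.89}+\frac\rho2\Bigr)v_k\le(9+2\rho)v_k.$$

By (2.3) and (3.3), $0<\Delta_k\le(11+2\rho)v_k^2$.

At the unit step,

$$\phi_k(x_k+d_k)-\phi_k(x_k)+\Delta_k=\bigl(\tfrac1{10}p_k^2+M-20+\mu_kM\bigr)v_k^2>5\Delta_k.$$

So this step is rejected, and the next trial value is exactly $0.1$.

For small $\epsilon$, (3.2) and Lemma 3.1 give

$$d_k^T\nabla^2_{xx}L(x_k,\mu_k)d_k\le d_k^T\nabla^2_{xx}L(x_k,\lambda_k)d_k\le-38v_k^2.$$

The constraint is positive at $x_k$ and at $x_k+0.1d_k$, so $\phi_k$ equals the quadratic $L(\cdot,\mu_k)$ at both points. Hence $\phi_k(x_k+0.1d_k)\le\phi_k(x_k)-0.1\Delta_k$, and this trial is accepted. Since $\delta_k^2\le2v_k^2$, we also have $w_k\le-19$ and $\theta_k\le0.04$. This proves (3.10).

Now $z_k\to0$. By (3.6) and (3.7), $R_{k+1}\ge2.75R_k$ for all large $k$. Then (3.8) shows that $\sum_k\xi_k<\infty$, and (3.5) gives

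$$u_k\to u_0\prod_{j\ge0}(1-\xi_j/50)\ne0.$$

The sequence $p_k$ is increasing and bounded. Thus $\lambda_k$ converges by (3.4), and $\mu_k$ converges by (3.10). □

These starting points fill the fraction $(\arctan5)/\pi>0.43$ of every small disc around the solution. The reduced Hessian equals $1/5$ throughout, and the step lengths stay away from zero. The failure is caused by the matrices: if they were bounded, (2.2) would make the limit a Kuhn–Tucker point.

## 4. Local and R-linear Convergence

In this section Assumption 2.1 holds, $\rho>0$, $0\le\nu<1$, and the weights satisfy (2.6). The second order correction may be used or omitted. The proofs allow any $\tau\in(0,1)$, any $\eta\in(0,\frac12)$, and any backtracking factors from a fixed compact subinterval of $(0,1)$.

We put

$$e_k=x_k-x^*,\qquad v_k=\sum_{i\in\mathcal P}|c_i(x_k)|,\qquad \sigma=\sqrt{2/(1+\nu)}\in(1,\sqrt2\,].$$

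The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend on the problem and the parameters of the algorithm, but not on $k$, $x_0$ or $B_0$. Since $\kappa_k\ge2$, constant factors can be absorbed into $\kappa_k^C$. The algorithm stops if $x_k=x^*$, so we consider only iterates different from $x^*$.

Even with a margin, the matrices need not be uniformly positive definite. On (3.1), with $u_0=0$ and small $z_0\neq0$, all steps have negative curvature and $B_k=\operatorname{diag}(1,\tau^k)$. We must therefore estimate how fast $\kappa_k$ can grow.

### 4.1. Properties of the damped update

For a positive definite $B$ and a symmetric $W$, define

$$\Lambda(B,W)=\sum_i\ln^+p_i,$$

where the $p_i$ are the eigenvalues of $B^{-1}W$. By Weyl's inequality,

$$|\Lambda(B,W)-\Lambda(B,W')|\le n\|B^{-1}\|\,\|W-W'\|.\tag{4.1}$$

Fletcher [6] showed that, for positive definite $W$, the BFGS update moves these eigenvalues monotonically toward one. The next lemma shows that the eigenvalues above one remain under control when $W$ is indefinite and the update is damped.

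**Lemma 4.1.** *Let $W$ be any symmetric matrix, $B_+=U(B,s,Ws)$ and $\bar p=\exp\Lambda(B,W)$. Then*

$$\Lambda(B_+,W)\le\Lambda(B,W)-\ln^+w,\tag{4.2}$$

$$B_+\preceq(1+4\bar p^2/\tau)B-(2\bar p/\tau)W.\tag{4.3}$$

*Proof.* After a change of basis, $B=I$ and $s$ is the first coordinate vector. Then

$$W=\begin{pmatrix}w&b^T\\ b&W_{22}\end{pmatrix},\qquad B_+=\begin{pmatrix}\hat w&\theta b^T\\ \theta b&I+\theta^2bb^T/\hat w\end{pmatrix}.\tag{4.4}$$

*Case 1: $w\ge\tau$.* The eigenvalues of $B_+^{-1}W$ are one and those of $S=W_{22}-bb^T/w$. Let the columns of $Q$ be orthonormal eigenvectors of $S$ for the eigenvalues above one. Then $\exp\Lambda(B_+,W)=\det Q^TSQ$.

By interlacing, every positive definite compression of $W$ has determinant at most $\bar p$. If $w\le1$, apply this to $Q^TW_{22}Q\succeq Q^TSQ$. If $w>1$, apply it to the compression of $W$ by $\operatorname{diag}(1,Q)$, whose determinant is $w\det Q^TSQ$. This gives (4.2).

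*Case 2: $w<\tau$.* Fix $p\ge1$. The leading entries of $pB-W$ and $pB_+-W$ are $X=p-w>0$ and $Y=p\tau-w>0$. The Schur complement of $Y$ in the second matrix exceeds that of $X$ in the first by $Fbb^T$, where

$$F=\frac{p\theta^2}{\tau}+\frac1X-\frac{(p\theta-1)^2}{Y}.$$

Put $a=1-\tau$ and $u=1-w>a$, so that $\theta=a/u$ and $X-Y=pa$. Using $Y/\tau\ge p-1$ and $X\ge u$, we find

$$\frac{u^2XYF}{pa}=\frac{aXY}{\tau}+(2u-pa)X-u^2\ge(2u-a)X-u^2\ge0.$$

So $pB_+-W$ has no more negative eigenvalues than $pB-W$. In other words, the update does not increase the number of eigenvalues of $B^{-1}W$ above $p$. Integrating this number against $dp/p$ over $[1,\infty)$ gives (4.2).

To prove (4.3), let $P=\bar pB-W\succeq0$. Then $\bar y=(\theta\bar p+1-\theta)Bs-\theta Ps$. Since $s^T\bar y>0$, we have $\theta s^TPs\le\bar p\,s^TBs$. The Cauchy–Schwarz inequalities for $B$ and $P$ now give

$$\bar y\bar y^T\preceq2(s^TBs)(\bar p^2B+\bar pP).$$

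Divide by $s^T\bar y\ge\tau s^TBs$ and use (2.1). □

For steps along the constraints we need estimates in the positive definite case. Determinant potentials go back to Byrd and Nocedal [2], and the following lemma is in the spirit of Rodomanov and Nesterov [14].

**Lemma 4.2.** *Let $B$ and $W$ be positive definite and $B_+=U(B,s,Ws)$.*

*(a) If $B\preceq MW$ with $M\ge1$, then $B_+\preceq MW$.*

*(b) The number $\omega=\ln\det(B+W)-\ln\det(B_++W)+2|\ln\hat w|$ satisfies $\omega\ge|\ln\hat w|$. For all $z$,*

$$|z^T(W-B)s|\le C\sqrt\omega\,\exp(\omega/2)\,\|s\|_B\,\|z\|_{B_++W},$$

*where $C$ depends only on $\tau$.*

*Proof.* (a) The undamped BFGS matrix $B'$ satisfies

$$z^TB'z=\min_t\|z-ts\|_B^2+\frac{(z^TWs)^2}{s^TWs}\le M\|z\|_W^2.$$

The function $y\mapsto(z^Ty)^2/s^Ty$ is convex where $s^Ty>0$. Hence $B_+\preceq\theta B'+(1-\theta)B\preceq MW$.

(b) Use the coordinates (4.4), in which now $w>0$. Let $\Sigma$ be the Schur complement of the leading entry in $B_++W$. The corresponding complement in $B+W$ is $\Sigma+\chi bb^T$, where

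$$\chi=\frac{(1+\theta)^2}{\hat w+w}-\frac{\theta^2}{\hat w}-\frac1{1+w}\ \ge\ \frac{2\theta}{(\hat w+w)(1+w)}.$$

Indeed, equality holds if $w\ge\tau$. If $w<\tau$, the ratio of the two sides is $[4\tau-(\tau+w)(1+w)]/[2\tau(1-w)]\ge1$.

Since $\theta(w-1)=\hat w-1$, block elimination gives

$$\|(W-B)s\|^2_{(B_++W)^{-1}}=\frac{(w-1)^2}{\hat w+w}+\xi,\qquad \xi=\frac{4\,b^T\Sigma^{-1}b}{(\hat w+w)^2}.\tag{4.5}$$

Using $\theta\ge1-\tau$ and $\hat w+w\ge\tau(1+w)$, we also have

$$\frac{\det(B+W)}{\det(B_++W)}=\frac{1+w}{\hat w+w}\bigl(1+\chi b^T\Sigma^{-1}b\bigr)\ge\exp(-|\ln\hat w|)\Bigl(1+\frac{\tau(1-\tau)}2\xi\Bigr).$$

Thus $\omega\ge|\ln\hat w|$ and $\xi\le C(\exp\omega-1)$. The other term in (4.5) is at most $C|\hat w-1|\le C(\exp\omega-1)$. Since $\exp\omega-1\le\omega\exp\omega$, the Cauchy–Schwarz inequality completes the proof. □

### 4.2. Properties of one iteration

From now on $W=\nabla^2_{xx}L(x^*,\lambda^*)$ and

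$$W_k=\int_0^1\nabla^2_{xx}L(x_k+ts_k,\lambda_k)\,dt,$$

so that $y_k=W_ks_k$. Let $\bar\mu=\|\lambda^*\|_\infty+1+2\rho$. The positive margin is used only to obtain (4.8) below, which extends the argument of [16, Lemma 4.8].

**Lemma 4.3.** *There is a constant $a_0$ with the following property. If $\kappa_k^{a_0}\|e_k\|\le1$ and $\|\mu_{k-1}\|_\infty\le\bar\mu$, then iteration $k$ is well defined, $\|\mu_k\|_\infty\le\bar\mu$, $(\ell_k)_{\mathcal P}=0$, and*

$$\kappa_k^{-C}\|e_k\|\le\|d_k\|\le\kappa_k^C\|e_k\|,\qquad \|s_k/\alpha_k-d_k\|\le C\|d_k\|^2,\tag{4.6}$$

$$\|e_{k+1}\|+\|\lambda_k-\lambda^*\|+\|W_k-W\|\le\kappa_k^C\|e_k\|,\qquad \kappa_{k+1}\le\kappa_k^C,\tag{4.7}$$

$$\alpha_k\ge\min\Bigl\{1,\ \gamma\,\frac{\delta_k^2+v_k^{1+\nu}}{\|d_k\|^2}\Bigr\},\qquad v_{k+1}\le C\|d_k\|^{\sigma^2}.\tag{4.8}$$

*With the second order correction, $\alpha_k<1$ implies $w_k\ge\frac32-\eta>1$.*

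*Proof.* We omit the index $k$. Let $\mathcal A$ be the active set at $x^*$.

*The subproblem.* The shortest solution $\bar d$ of $(c+A^T\bar d)_{\mathcal A}=0$ has norm $O(\|e\|)$ and is feasible for (1.2). So (1.2) has a unique solution $d$. Every feasible $d'$ satisfies

$$g^Td'\ge\nabla_xL(x,\lambda^*)^Td'+\lambda^{*T}c,$$

with equality for $\bar d$. Comparing the objective values at $d$ and $\bar d$ gives

$$d^TBd\le\bar d^TB\bar d+C\|e\|(\|d\|+\|\bar d\|),$$

and hence $\|d\|\le C\kappa\|e\|$. The constraints outside $\mathcal A$ are therefore inactive in (1.2). By (2.2),

$$A(\lambda-\lambda^*)=-Bd-We+O(\|e\|^2).$$

Linear independence yields $\|\lambda-\lambda^*\|\le\kappa^C\|e\|$. For large $a_0$ it follows that $\|\mu\|_\infty\le\bar\mu$, that $\lambda^i\ge\lambda_i^*/2$ for $i\in\mathcal P\cap\mathcal I$, and that $\ell_{\mathcal P}=0$.

Put $z=e+d$. Then $\ell-c(x^*)=A^Tz+O(\|e\|^2)$, so $z$ lies within $\kappa^C\|e\|^2$ of $T$. Complementarity gives $(\lambda-\lambda^*)^T(\ell-c(x^*))\ge0$, and therefore $z^T(Bd+We)\le\kappa^C\|e\|^3$. By Assumption 2.1,

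$$\gamma\|z\|^2-\kappa^C\|e\|^3\le z^TWz\le z^T(W-B)d+\kappa^C\|e\|^3.$$

Hence $\|e\|^2\le\kappa^C(\|e\|\|d\|+\|e\|^3)$. This proves the lower bound on $\|d\|$.

*The line search.* In the last sum of (2.3), an equality or a violated inequality contributes at least $\rho V^\nu V_i$. A satisfied inequality contributes $\lambda^i|c_i|\ge0$, which is at least $\gamma|c_i|$ if $i\in\mathcal P$. Thus

$$\Delta\ge\delta^2+\gamma v^{1+\nu}.$$

Taylor's theorem and feasibility of $d$ give

$$\phi(x+\alpha d)\le\phi(x)-\alpha\Delta+C\alpha^2\|d\|^2\qquad(0\le\alpha\le1).$$

So every rejected $\alpha$ exceeds $\gamma\Delta/\|d\|^2$, which proves the first part of (4.8).

The correction exists and has norm $O(\|d\|^2)$. Indeed, the shortest solution of $\nabla c_i(x)^T\tilde d=\ell^i-c_i(x+d)$, $i\in\mathcal A$, is admissible and has that size. This completes (4.6) and the first part of (4.7). The bound on $\kappa_{k+1}$ follows from $\|B_{k+1}\|\le\kappa^C$ and $\det B_{k+1}\ge\tau\det B$.

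Next, $v_{k+1}\le(1-\alpha_k)v+C\|d\|^2$. If $\alpha_k<1$, the first part of (4.8) gives $v^{1+\nu}\le C\|d\|^2$. The second part of (4.8) follows.

Finally, at $\tilde x=x+d+\tilde d$ both $V(\tilde x)$ and $\lambda^Tc(\tilde x)$ are $O(\|d\|^3)$. Expanding $L(\cdot,\lambda)$ and using (2.2) and (2.3), we get

$$\phi(\tilde x)-\phi(x)\le-\Delta+\tfrac12d^TWd+\kappa^C\|e\|\|d\|^2.$$

If $\tilde x$ is rejected, then $w_k\ge2(1-\eta)-\kappa^C\|e\|$. This is at least $\frac32-\eta$ for large $a_0$. □

We now divide the iterations into horizontal and vertical ones:

$$S_1=\{k: v_k\le\|d_k\|^\sigma\},\qquad S_2=\{k:v_k>\|d_k\|^\sigma\}.$$

Let $N_k$ be the number of indices in $S_2$ below $k$. If $k\in S_2$ and Lemma 4.3 applies at $k-1$, then (4.8) gives

$$\|d_k\|\le C\|d_{k-1}\|^\sigma.\tag{4.9}$$

Let $Z$ be an orthonormal basis matrix for $T$, and put $H=Z^TWZ$ and $R_k=Z^TB_kZ$. Add a large multiple of $I-ZZ^T$ to $W$ to obtain a positive definite matrix $G$; then $Gh=Wh$ for $h\in T$. Let $M_k$ be the least $M\ge1$ with $B_k\preceq MG$. Define

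$$\Theta_k=\ln\det R_k-\ln\det B_k,\qquad \Psi_k=\ln\det(R_k+H),\qquad \varepsilon_k=\kappa_k^a\|e_k\|^{(\sigma-1)/2},$$

$$t_k=\Psi_k-\Psi_{k+1}+2|\ln\hat w_k|+|\ln\hat w_{k+1}|+2\varepsilon_k.$$

Empty determinants equal one. The constant $a$ is fixed by the next lemma.

**Lemma 4.4.** *For a sufficiently large constant $a$, the following holds whenever $\varepsilon_k\le1$ and $\|\mu_{k-1}\|_\infty\le\bar\mu$. Lemma 4.3 applies at $k$ and $k+1$, the matrix $W_k$ is positive definite on $T$, and $n\kappa_i\|W_j-W\|\le\varepsilon_k$ for $i,j\in\{k,k+1\}$. If also $k\in S_1$, then*

$$M_{k+1}\le M_k+\varepsilon_k,\qquad \Theta_{k+1}\le\Theta_k+\varepsilon_k,\qquad t_k\ge|\ln\hat w_k|,\qquad \alpha_k\ge\gamma\exp(-t_k),\tag{4.10}$$

$$\delta_{k+1}\le\exp(t_k/2)\bigl(\sqrt{1-\alpha_k}+Ct_k^{1/4}\bigr)^2\,\delta_k.\tag{4.11}$$

*Proof.* The first assertions follow from (4.7). Let $k\in S_1$ and $\alpha=\alpha_k$. Write $\mathcal O$ for any quantity of norm at most $\kappa_k^C\|e_k\|^{\sigma-1}=\kappa_k^{C-2a}\varepsilon_k^2$, with $C$ independent of $a$. Only finitely many such quantities occur. By taking $a$ large, we can make each of them at most any prescribed positive multiple of $\varepsilon_k^2$.

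*The matrices.* Since $(\ell_k)_{\mathcal P}=0$, the distance from $d_k$ to $T$ is at most $C(v_k+\|e_k\|\|d_k\|)$. So there is $h\in T$ with $\|h\|_{B_k}=1$ and

$$d_k/\delta_k=h+\mathcal O,\qquad s_k/(\alpha\delta_k)=h+\mathcal O,\qquad y_k/(\alpha\delta_k)=Wh+\mathcal O.$$

Let $\tilde B=U(B_k,h,Wh)$, and let $\hat w$ and $\theta$ be the scalars of this update. Formula (2.1) is invariant under a common scaling of $s$ and $y$. Between the two pairs being compared, its denominators are at least $\kappa_k^{-C}$, and $\theta$ is a Lipschitz function of $w$. Hence

$$B_{k+1}=\tilde B+\mathcal O,\qquad \hat w_k=\hat w+\mathcal O.$$

Lemma 4.2(a), applied to $B_k$ and $G$, gives the bound on $M_{k+1}$. Moreover

$$Z^T\tilde BZ=U(R_k,Z^Th,HZ^Th),$$

with the same $\hat w$. So the update along $h$ multiplies both $\det B_k$ and $\det R_k$ by $\hat w$, which gives the bound on $\Theta_{k+1}$.

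Let $\omega$ be the number in Lemma 4.2(b) for this update of $R_k$. Then $\exp\omega\le\kappa_k^C$ and

$$t_k\ge\omega+|\ln\hat w_{k+1}|+\varepsilon_k\ge|\ln\hat w_k|.\tag{4.12}$$

Also $\gamma\|h\|^2\le h^TWh\le\hat w\le\exp t_k$. Together with (4.8), this completes (4.10).

*The next direction.* Put $z=(d_{k+1}-(1-\alpha)d_k)/\delta_k$, so that $\|z\|\le\kappa_k^C$. Subtracting the equations (2.2) at $k$ and $k+1$ gives

$$B_{k+1}z=-[\alpha+(1-\alpha)\theta](W-B_k)h-A_{k+1}(\lambda_{k+1}-\lambda_k)/\delta_k+\mathcal O.$$

Taylor's theorem and complementarity give

$$\delta_kA_{k+1}^Tz=\ell_{k+1}-\ell_k+O(\|d_k\|^2),\qquad (\lambda_{k+1}-\lambda_k)^T(\ell_{k+1}-\ell_k)\ge0.$$

The components in $\mathcal P$ of the first relation show that $z=z'+\mathcal O$ with $z'\in T$. The two relations together, with $\lambda_{k+1}-\lambda_k=\mathcal O$, show that the multiplier term contributes at most $\mathcal O$ to $z^TB_{k+1}z$. By Lemma 4.2(b), $\zeta=\|z'\|_{\tilde B}$ therefore satisfies

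$$\zeta^2\le|z'^T(W-B_k)h|+\mathcal O\le C\sqrt\omega\,\exp(\omega/2)\,(\zeta+\|z'\|_W)+\mathcal O.\tag{4.13}$$

Let $h'=z'+(1-\alpha)h=d_{k+1}/\delta_k+\mathcal O$, and let $b=(1-\alpha)\sqrt{\hat w}$. Then $\|h'\|_{\tilde B}\le\zeta+b$ and $(1-\alpha)\|h\|_W\le b$. The definition of $w_{k+1}$ gives $\|h'\|_W^2\le\hat w_{k+1}\|h'\|^2_{\tilde B}+\mathcal O$. Thus

$$\zeta+\|z'\|_W\le\bigl(1+\sqrt{\hat w_{k+1}}\bigr)(\zeta+b)+|\mathcal O|^{1/2}.$$

Substituting this in (4.13) and using (4.12), we obtain

$$\zeta^2\le\beta(\zeta+b)+\varepsilon_k,\qquad \beta=C\sqrt{t_k}\,\exp(t_k/2).$$

Consequently

$$\delta_{k+1}/\delta_k\le\zeta+b+\mathcal O\le b+\sqrt{\beta b}+\beta+2\sqrt{\varepsilon_k}.$$

Since $b\le(1-\alpha)\exp(t_k/2)$ and $\varepsilon_k\le t_k$, this is (4.11). □

### 4.3. Growth of the matrices

Put $K=\kappa_0$. We show that the growth of the matrices is governed by the number of vertical iterations, however many horizontal ones there are.

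**Lemma 4.5.** *If $k\ge1$ and $\sum_{j<k}\varepsilon_j\le1$, then*

$$\kappa_k\le K^{C(N_k+1)},\qquad \sum_{j<k,\ j\in S_1}t_j\le C(N_k+1)\ln K.$$

*Proof.* By (4.1), (4.2) and Lemma 4.4,

$$\Lambda(B_{j+1},W)\le\Lambda(B_j,W)-\ln^+w_j+2\varepsilon_j\qquad(j<k).$$

Since $\Lambda(B_0,W)\le C\ln K$, it follows that, for $j\le k$,

$$\Lambda(B_j,W)+\Lambda(B_j,W_j)+\sum_{i\le j}\ln^+w_i\le C\ln K.\tag{4.14}$$

Here the term $i=j$ is bounded by $\Lambda(B_j,W_j)$.

Let $j\in S_2$ and $j<k$. Apply (4.3) with $W_j$, noting that $\bar p\le K^C$. This gives $M_{j+1}\le K^CM_j$. Because $W_j$ is positive definite on $T$, it also gives $R_{j+1}\preceq K^CR_j$. Since $\det B_{j+1}\ge\tau\det B_j$, each of $\ln M_j$, $\Theta_j$ and $\Psi_j$ increases by at most $C\ln K$ at this iteration.

Let $D=(N_k+1)\ln K$. Combining these bounds with (4.10) gives $\ln M_k\le CD$ and $\Theta_k\le CD$. By (4.14), $R_k\succeq K^{-C}H$. Therefore

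$$\ln\det B_k=\ln\det R_k-\Theta_k\ge-CD.$$

The bound on $\kappa_k$ now follows from $\|B_k^{-1}\|\le\|B_k\|^{n-1}/\det B_k$.

Next,

$$\sum_{j<k}|\ln\hat w_j|=2\sum_{j<k}\ln^+w_j+\ln\det B_0-\ln\det B_k\le CD,$$

and $|\ln\hat w_k|\le C\ln K$. Finally, $\Psi_0\le C\ln K$, $\Psi_k\ge\ln\det H$, and the increases of $\Psi_j$ on $S_2$ total at most $CD$. So the sum of $\Psi_j-\Psi_{j+1}$ over $j\in S_1$, $j<k$, is at most $CD$. Adding these estimates bounds the sum of the $t_j$. □

### 4.4. R-linear convergence

Each vertical iteration can multiply our bound on $\kappa_k$ by $K^C$. By (4.9), it also raises the bound on the error to the power $\sigma$. Near the solution the second effect prevails. Xie and Byrd use a related comparison for their update criterion [16, Lemma 4.11].

**Theorem 4.6.** *Suppose Assumption 2.1 holds, $\rho>0$, $0\le\nu<1$, and the weights satisfy (2.6). There are constants $b>0$ and $r\in(0,1)$, independent of $B_0$, with the following property. Let $B_0$ be positive definite, let $K=\max\{2,\|B_0\|,\|B_0^{-1}\|\}$, and let $\|x_0-x^*\|\le K^{-b}$. Then Algorithm 2.1, with or without second order correction, is well defined, can stop only at $x^*$, and satisfies*

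$$\|x_k-x^*\|+\|\lambda_k-\lambda^*\|\le K^b\,r^k\,\|x_0-x^*\|.$$

*Proof.* There is a constant $r\in(0,1)$ such that, under the hypotheses of Lemma 4.4,

$$\delta_{j+1}\le r\exp(Ct_j)\,\delta_j\qquad(j\in S_1).\tag{4.15}$$

Indeed, if $t_j$ is below a small constant, the bound on $\alpha_j$ in (4.10) makes the factor in (4.11) at most some $r<1$. For larger $t_j$, that factor is at most $r\exp(Ct_j)$ once $C$ is large.

We prove by induction that $\sum_{j<k}\varepsilon_j\le1$. Assume this for some $k\ge0$, and put $E_j=r^{-j}\|e_j\|$. By (4.6), $\delta_j$ and $\|e_j\|$ agree up to a factor $\kappa_j^C$. By (4.7), $\delta_{j+1}\le\kappa_j^C\delta_j$ on $S_2$. Hence (4.15) and Lemma 4.5 give

$$E_j\le K^{C(N_j+1)^2}E_i\qquad(0\le i\le j\le k).\tag{4.16}$$

For $j\in S_2$ with $1\le j<k$, (4.9) gives

$$E_j\le K^{C(N_j+1)}E_{j-1}^{\sigma}.$$

Let $j_1<j_2<\cdots$ be the indices in $S_2$ below $k$. The last two estimates imply

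$$E_{j_1}\le K^C\|e_0\|,\qquad E_{j_l}\le K^{Cl^2}E_{j_{l-1}}^\sigma\quad(l\ge2).$$

Since $\sum_ll^2\sigma^{-l}<\infty$, we obtain $E_{j_l}\le(K^C\|e_0\|)^{\sigma^{l-1}}$.

Let $m_k=\max\{1,\sigma^{N_k-1}\}$, so that $(N_k+1)^2\le Cm_k$. Apply (4.16) from the last vertical index, or from $0$ if there is none, and use Lemma 4.5 again. The result is

$$\kappa_k\le K^{Cm_k},\qquad \|e_k\|\le r^k\bigl(K^C\|e_0\|\bigr)^{m_k}.\tag{4.17}$$

With $\vartheta=(\sigma-1)/2$, it follows that

$$\varepsilon_k\le r^{\vartheta k}\bigl(K^{C_1}\|e_0\|\bigr)^{\vartheta m_k},$$

where $C_1$ is independent of $k$ and $K$. The same estimate holds at all earlier indices.

Choose $b>C_1$ so that $2^{-\vartheta(b-C_1)}\le1-r^\vartheta$. Then $\varepsilon_j\le(1-r^\vartheta)r^{\vartheta j}$ for $j\le k$, which closes the induction. Thus Lemma 4.3 applies at every iteration. After $b$ is enlarged, the stated bound follows from (4.7) and (4.17). □

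Theorems 3.2 and 4.6 together prove Theorem 2.2.

### 4.5. R-superlinear convergence with the second order correction

Theorem 4.6 allows the unit step to be rejected infinitely often, as in the Maratos effect. With the correction, Lemma 4.3 ties every rejection to a large value of $w_k$.

**Theorem 4.7.** *Under the hypotheses of Theorem 4.6, suppose the second order correction is used and the algorithm does not stop. Then, for all sufficiently large $k$,*

$$\|x_k-x^*\|\le\Bigl(\frac{C\ln K\,\ln k}{k}\Bigr)^{k/2}.$$

*Proof.* Let $j\in S_1$. If $\alpha_j<1$, then $t_j\ge\ln(\frac32-\eta)>0$ by Lemma 4.3 and (4.10). So, whether or not $\alpha_j=1$, (4.11) gives

$$\delta_{j+1}\le C\sqrt{t_j}\,\exp(t_j/2)\,\delta_j\le q\exp(Ct_j/q^2)\,\delta_j$$

for every $q\in(0,1]$. The second inequality uses $x\le\exp(x^2)$. Multiplying these bounds as in (4.16), we get

$$\|e_k\|\le K^{C(N_k+1)^2+C(N_k+1)/q^2}\,q^{\,k-N_k}.$$

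If $m_k\ge k^2$, then (4.17) already gives $\|e_k\|\le2^{-k^2}$. Otherwise $N_k\le C\ln k$, and the choice $q^2=\ln K\,\ln k/k$ gives the stated bound for large $k$. □

## 5. Conclusions

Powell's line search SQP algorithm can converge to nonstationary points from an open set of starting points arbitrarily near a regular solution. Adding any positive constant to its penalty weights, as in (2.4), makes it locally and R-linearly convergent. The subproblem and the damped update need no change. Among margins of the form $\rho V^\nu$, the exact requirement is $\rho>0$ and $\nu<1$.

The counterexample concerns the algorithm in exact arithmetic, without matrix resets or second order corrections. The positive results are local. Unlike the neighborhoods obtained for reduced Hessian methods in [3, 16], ours depends on $B_0$, and we make no claim about convergence from remote starting points.
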